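# GLOBAL STABILITY COSTS NO EXPRESSIVITY IN GRAPH IMPLICIT MODELS WITH SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph implicit models (GIMs) are designed to converge to one equilibrium from every initial state. The usual guarantee, contraction, makes a node's influence decay exponentially with distance. A recent remedy, `AdaGIM`, lets each node retain a state selected from the trajectory, but whether selection removes the range limit was left open even for parity on chains. We determine exactly what selection can compute. On graphs of bounded degree, every node-classification task that some bounded recurrent graph neural network solves under small noise is also solved by selection over a ReLU backbone that reaches a unique equilibrium from every real initial state on every graph. The converse holds too. Width, margin and noise tolerance do not depend on graph size, and the guarantee holds on an open set of weights. In contrast, neither the equilibrium of a stable backbone nor selection over a uniformly contractive one can carry a single bit along all chains with a fixed margin. On chains, the solvable tasks are exactly those computable in linear space, and length-$L$ parity needs fewer than $3L$ iterations.

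## 1 INTRODUCTION

A message-passing network with $T$ layers sees only $T$ hops. Graph implicit models remove this limit by iterating one shared layer to equilibrium (Scarselli et al., 2009; Gu et al., 2020). Their central guarantee is *global stability*: on any graph and from any initial state, the iteration converges to that graph's unique equilibrium.

This guarantee appears to conflict with the purpose of the models. It is usually obtained by contraction, under which influence decays exponentially with distance (Li et al., 2016; Liu et al., 2022). Recurrent graph neural networks (GNNs) without the guarantee can run general distributed algorithms, but they may have spurious equilibria or oscillate forever.

*Dissecting Long-Range Dependency in Graph Implicit Models* (Anonymous, 2026) makes the conflict concrete with the following task.

**The $(K,L)$ chain-parity task.** The first $K$ nodes of a length-$L$ chain carry bits, and the other nodes carry zeros. Each node must output the parity of the bits up to its position.

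That paper proves that uniformly contractive GIMs lose every fixed margin on this task. It proposes `AdaGIM`, in which a gate copies intermediate states into a separate register while the backbone converges. Its Appendix D.2 leaves open whether such a register can keep a fixed margin at all lengths. We ask the general question: *how much can selection compute if the backbone must remain globally stable?*

The answer is that nothing is lost. Our contributions are:

- We prove that selection over a globally stable backbone solves exactly the tasks that noise-tolerant recurrent GNNs solve with no stability requirement (Theorem 4.1). The backbone uses ordinary sum aggregation, without identifiers, port numbers, randomness or a global readout.
- We show that both selection and a graph-dependent convergence time are necessary (Propositions 3.1 and 3.2).
- We settle the chain-parity question in both directions. A fixed margin is impossible with a uniformly contractive backbone, and is attained in linear time with a globally stable one (Corollary 5.1).

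The construction uses ideas from aperiodic tilings (Aanderaa & Lewis, 1974) and self-stabilizing protocols (Itkis & Levin, 1994). Appendix A describes what is borrowed.

## 2 STABLE BACKBONES AND SELECTED STATES

**Setting.** Fix $\Delta\ge2$ and finite sets of features and edge labels. A *graph* is finite and simple, has degree at most $\Delta$, and carries a feature $x_v$ at each node and a label $\ell_{vu}$ on each ordered pair of neighbors. On chains and cycles, the labels distinguish predecessor from successor. A *task* assigns labels $y_v\in\{-1,1\}$ to the nodes of every graph in some class.

An *update* $f$ computes $f(H)_v\in\mathbb R^d$ as a fixed bounded function of $x_v$, $h_v$ and the multiset of pairs $(\ell_{vu},h_u)$ over neighbors $u$. Unmarked norms are maximum norms. An *$\eta$-trajectory* is any sequence with
$$\|H^{t+1}-f(H^t)\|\le\eta\quad\text{for all }t.$$
The errors may be adversarial. They include rounding errors and small changes of weights.

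**Definition 2.1 (Unconstrained models).** A *recurrent GNN* is an update with a nodewise readout. It solves a task *robustly* if, for some $\eta>0$, every $\eta$-trajectory from $H^0=0$ on a graph of the class has correct readouts at all sufficiently large times. An *automaton* is an update on a finite state set, with a common initial state and a readout. It solves the task if its readouts are correct at all sufficiently large times.

Neither continuity nor convergence of the states is required here.

**Definition 2.2 (Stable backbone).** A Lipschitz update is *stable* if there are $\eta_0,C>0$ with the following property. Every graph has a state $H^\star$ such that, for $0\le\eta\le\eta_0$, every $\eta$-trajectory from every initial state satisfies
$$\limsup_{t\to\infty}\|H^t-H^\star\|\le C\eta .$$

The case $\eta=0$ gives a unique, globally attracting equilibrium. A bounded contraction with factor $\rho$ is stable with $C=1/(1-\rho)$. Stability is required on all graphs, including those outside the task's class.

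**Definition 2.3 (Selection).** A *selection model* has a backbone $f$, a gate $\gamma$ and a Lipschitz decoder $s$. From $H^0=Z^0=0$ it computes
$$Z_v^{t+1}=a\,H_v^{t+1}+(1-a)Z_v^t,\qquad a=\gamma(H_v^{t+1},H_v^t)\in[0,1],$$
where $\gamma(h',h)\le\kappa\|h'-h\|^2$ for a constant $\kappa$. It solves a task with margin $\mu>0$ if $y_vs(Z_v^t)\ge\mu$ at all nodes and all sufficiently large times. It does so *robustly* if, for some $\eta>0$, this holds along every $\eta$-trajectory from $0$.

The selected state $Z$ never feeds back into $H$. The `AdaGIM` gate is
$$\gamma(h',h)=\big(1-e^{-\|h'-h\|_2^2/\tau^2}\big)\,\sigma\big(\mathrm{MLP}(h',h)\big),\tag{1}$$
with $\sigma$ logistic. Its *hard* version takes $\sigma$ to be clipping to $[0,1]$.

## 3 TWO BOTTLENECKS

The first bottleneck is reading the answer from the equilibrium.

**Proposition 3.1 (Equilibrium readout).** *No Lipschitz decoder applied to the equilibrium of a stable backbone solves $(1,L)$ chain-parity for all $L$ with a fixed margin.*

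The second is a convergence rate that does not depend on the graph.

**Proposition 3.2 (Uniform convergence).** *Suppose the noiseless trajectories of a selection model from $0$ satisfy $\|H^{t+1}-H^t\|\le\varepsilon_t$ on all graphs of a task. Suppose also that either*

1. *the model solves the task robustly and $\varepsilon_t\to0$, or*
2. *it solves the task with a fixed margin and $\sum_t\varepsilon_t^2<\infty$.*

*Then each label is determined by a neighborhood of bounded radius.*

Uniform contraction makes $\varepsilon_t$ geometric. Thus `AdaGIM` with a uniformly contractive backbone fails on chain-parity, whatever its gate learns. Both proofs are in Appendix B.

## 4 SELECTION OVER A STABLE BACKBONE IS UNIVERSAL

The remaining possibility is selection over a stable backbone whose convergence time grows with the graph.

**Theorem 4.1 (Stability costs no expressivity).** *For any task, the following are equivalent:*

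1. *a recurrent GNN solves it robustly;*
2. *an automaton solves it;*
3. *a selection model with a stable backbone solves it robustly.*

*In (3), the decoder can be affine, the margin $1/2$, and the gate the hard version of (1). The backbone can be a ReLU network with clipped output,*
$$f(H)_v=\mathrm{MLP}_1\Big(x_v,\ h_v,\ \sum_{u\sim v}\mathrm{MLP}_2(\ell_{vu},h_u)\Big).$$
*On every graph and from every real initial state, it reaches its unique equilibrium in finitely many steps. Convergence and correctness persist on a neighborhood of its weights that does not depend on the graph. For the unperturbed, noiseless backbone, the logistic gate (1) also attains margin $1/2$.*

The main implication is (2)⇒(3). Its difficulty is visible already for one bit. A backbone that latches the bit has two equilibria on a cycle, and one that sends a simple pulse has pulses that circle forever. We need a signal that crosses every chain but survives on no cycle, although nodes have bounded memory and cannot tell the two apart locally.

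### 4.1 A SIGNAL THAT CANNOT CIRCULATE

For $t\ge1$, let $\xi(t)\in\{1,2,3,4\}$ be the last nonzero digit of $t$ in base five. For sequences $a,b$, write $a^{+i}(s)=a(s+i)$. Let $D(a,b)$ be the word of pairs $(a(s),b(s))$ with all equal pairs deleted. A *factor* is a block of consecutive letters. Define two finite sets:

- $W_1$ contains the length-4 factors of $\xi$;
- $W_2$ contains the length-21 factors of the words $D(\xi^{+i},\xi)$, $i\ge1$.

The next lemma is a variant of the Aanderaa–Lewis construction.

**Lemma 4.2 (Aperiodicity).** *There are no periodic sequences $\alpha,\beta:\mathbb Z\to\{1,2,3,4\}$ such that (a) all their length-4 factors lie in $W_1$, and (b) for every $i\in\mathbb Z$, all length-21 factors of $D(\alpha^{+i},\beta)$ lie in $W_2$.*

A source will send $\xi$ at two speeds, so that a node $i$ hops away compares $\xi$ with its shift by $i$. On a cycle both streams would be periodic, and some node would reject them.

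### 4.2 AN AUTOMATON THAT ALWAYS DIES OUT

Fix a palette of $(\Delta+1)^4+1$ colors, including $0$, and an integer $B\ge4$. A node is *idle*, *starting* or *live*; to *die* is to become idle. Every node also holds a *beacon* in $\{0,\dots,5\}$. The initial state is starting with beacon $0$. The *rest state* $o$ is idle with beacon $0$.

A live node holds a *payload* and a *frame*. The frame consists of:

- a color and, unless the node is a *root*, a parent color, both fixed while the node stays live;
- a list of distinct child colors, and at most one *invitation*, which is a color not on the list;
- a *newborn* flag, set only in the first live step;
- letters $\alpha,\beta\in\{1,2,3,4\}$, with buffers for the last four values of each and the last 21 unequal pairs $(\alpha,\beta)$ since birth;
- a digit modulo $B$, and *pulses* addressed to listed colors or upward.

The *parents* of $v$ are its live neighbors whose color is its parent color. Its *$c$-children* are its live neighbors of color $c$ that have $v$ as a parent. The rules are synchronous.

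**(R1) Birth.** A starting node becomes a root of color $0$. An idle node becomes live, with color $c$ and parent color $a$, if it has live neighbors of color $a$ and all of them display the invitation $c$. The least such $a$ is used. A newborn has an empty list, no invitation, digit $0$ and no pulses. An invitation is displayed for one step and is then appended to the list.

**(R2) Links.** A node dies if some listed color has no child. A non-root dies if it has no parent or has a newborn parent.

**(R3) Streams.** A root takes its letter $\alpha=\beta$ from its payload. Any other node sets
$$\alpha(t+1)=\alpha_{\rm parent}(t),\qquad \beta(t+1)=\beta_{\rm parent}(t-1).$$
It dies, or is not born, unless all its parents supply the same pair. A node also dies if a full buffer lies outside the corresponding set $W_1$ or $W_2$.

**(R4) Timer.** A pulse lasts one step. It is received by the children of the addressed color or, if sent upward, by the parents. Simultaneous copies count once. A pulse from a parent increments the digit, and continues to the first listed color only if the digit wraps to $0$. A pulse from a child continues to the next listed color. In both cases it goes upward if there is no such color. A root receives a pulse from above at every step, and dies when it sends one upward.

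**(R5) Beacon.** The beacon becomes $5$ if the node is live and its payload *signals*. Otherwise it becomes the largest neighboring beacon minus one, or $0$ if no neighboring beacon is positive.

A *program* is any finite-state local rule for the payloads. It may choose a root's letter, issue invitations, signal, and kill its node. A run *with erasures* starts in any configuration, and after each step an adversary may reset any nodes to $o$.

**Proposition 4.3 (Extinction).** *For every program and every graph, every run with erasures eventually has all nodes in state $o$ forever.*

The timer destroys structures that have a root, and the streams destroy those that do not (Appendix C). Erasures matter because a continuous network also has states between its codewords. We treat those states as erased, which gives convergence from every real initialization (Appendix E).

### 4.3 COMPUTING BEFORE EXTINCTION

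**Proposition 4.4 (Simulation).** *If an automaton solves a task, there are $B$ and a program with the following property. On each graph of the task, in the run from the initial state without erasures, the last state of node $v$ other than $o$ is live and stores $y_v$.*

Every node starts as a root. In round $k$, the survivors are organized into copies of $k$-node trees, which can count to a number exponential in $k$. Nearby copies are compared, some die, and the rest grow by one node. Growth stops only when the tree positions form an equitable partition of the graph. At that point the trees are large enough to time the whole computation (Appendix D).

## 5 CONSEQUENCES

**Corollary 5.1 (Chain-parity).** *One selection model with all the properties in Theorem 4.1 solves $(K,L)$ chain-parity for all $K\le L$. On a chain, its backbone reaches equilibrium from $H^0=0$ within $3L-1$ iterations.*

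Any message-passing model needs at least $L-1$ iterations.

**Corollary 5.2 (Exact power on chains).** *Selection over a stable backbone robustly solves a task on chains if and only if the labels are computable in deterministic space $O(L)$.*

This includes majority, palindromes and every regular property of prefixes.

**Corollary 5.3 (Polynomial time).** *Suppose an automaton is correct from a time polynomial in the number of color-refinement classes of the graph. Then the backbone can be chosen to reach equilibrium from $H^0=0$ in time polynomial in the number of nodes.*

Reachability from marked nodes is an example, also along paths constrained by a regular expression. Proofs are in Appendix F.

## 6 LIMITATIONS AND SCOPE

These results concern expressivity and do not show that training finds the weights. The width is constant but very large. The backbone is a general message-passing layer that communicates in both directions, rather than the single Cayley-weight layer used in the `AdaGIM` experiments. Degree is bounded, features are discrete, and noise acts on $H$ but not on $Z$. Outside Corollaries 5.1 and 5.3, convergence can take exponential time.

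Convergence holds from every state, while correctness requires the prescribed initialization. Some such restriction is unavoidable, since a run started at equilibrium never opens the gate.

## 7 CONCLUSION

Global stability limits what a graph implicit model can store in its equilibrium. On bounded-degree graphs, it excludes no robust computation on the way there. Selection recovers all of this power, provided the convergence time may depend on the graph.

## REFERENCES

S. Aanderaa and H. Lewis. Linear sampling and the ∀∃∀ case of the decision problem. *Journal of Symbolic Logic*, 39, 1974.

V. Ahvonen, D. Heiman, A. Kuusisto, and C. Lutz. Logical characterizations of recurrent graph neural networks with reals and floats. *NeurIPS*, 2024.

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

Anonymous. Dissecting long-range dependency in graph implicit models. Submission to ICLR 2027, 2026.

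F. M. Bianchi. Reachability is not enough: Diagnosing long-range behavior in GNNs. arXiv:2609.33674, 2026.

M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 8, 1996.

F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

G. Itkis and L. Levin. Fast and lean self-stabilizing asynchronous protocols. *FOCS*, 1994.

G. Itkis and L. Levin. Flat holonomies on automata networks. *STACS*, 2006. arXiv:cs/0512077.

E. Jeandel and P. Vanier. The undecidability of the domino problem. In *Substitution and Tiling Dynamics*, Springer, 2020.

J. Kari. The nilpotency problem of one-dimensional cellular automata. *SIAM Journal on Computing*, 21, 1992.

Y. Li, D. Tarlow, M. Brockschmidt, and R. Zemel. Gated graph sequence neural networks. *ICLR*, 2016.

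Jialin Liu. Multi-attractor GNNs: Set-valued expressivity beyond unique equilibria. arXiv:2609.35274, 2026.

Juncheng Liu, B. Hooi, K. Kawaguchi, and X. Xiao. MGNNI: Multiscale graph neural networks with implicit layers. *NeurIPS*, 2022.

W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10, 1998.

J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019.

E. Rosenbluth and M. Grohe. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. Preprint, 2025.

F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, and G. Monfardini. The graph neural network model. *IEEE Transactions on Neural Networks*, 20, 2009.

A. Waksman. An optimum solution to the firing squad synchronization problem. *Information and Control*, 9, 1966.

M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.

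## A EXTENDED RELATED WORK

**Stability and range.** Li et al. (2016), Liu et al. (2022) and Anonymous (2026) derive vanishing influence from contraction. Miller & Hardt (2019) prove the analogue for sequences, and Bianchi (2026) studies the range lost by truncating the iteration. Liu (2026) gains expressivity by allowing several equilibria. The selection rule is due to Anonymous (2026), and case 2 of Proposition 3.2 uses the tail estimate behind that paper's equation (7).

**Recurrent GNNs.** Ahvonen et al. (2024) characterize recurrent GNNs through logics and distributed automata. Rosenbluth & Grohe (2025) show that they simulate general message-passing algorithms. These results concern runs from a prescribed initialization. To our knowledge, no earlier simulation also has a single equilibrium that attracts every real state on every graph. That noise reduces a bounded analog system to an automaton is due to Casey (1996) and Maass & Orponen (1998). The equivalence (1)⇔(2) is the graph version of their observation.

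**Aperiodicity.** Testing a last-nonzero-digit sequence against its shifts is the idea of Aanderaa & Lewis (1974); see Jeandel & Vanier (2020). Kari (1992) uses aperiodic tiles to build cellular automata that die out on all periodic configurations but not on all configurations. Here the aperiodic pattern must also be grown on an unknown graph and support a computation.

**Self-stabilization.** The closest technical work is by Itkis & Levin (1994; 2006). Their finite automata remove pointer cycles with hierarchical sequences, use timers, and simulate Turing machines along tree tours. We borrow this plan. Their protocols elect a leader with randomness and do not halt. Ours is deterministic, works without a leader, and always ends in the same configuration, even under unending erasures. Computing on a quotient of an anonymous network goes back to Angluin (1980). The marking step of our votes is a semijoin pass in the sense of Yannakakis (1981).

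## B THE TWO BOTTLENECKS

### B.1 Proof of Proposition 3.1

Suppose the margin is $\mu$. Let $\Lambda$ be a Lipschitz constant of $f$, and fix $\delta>0$. For each value of the first bit, take the equilibrium on a long chain. States are bounded, so there are $2\le i<j<L$ with $\|h_i-h_j\|\le\delta$ and $\|h_{i+1}-h_{j+1}\|\le\delta$.

Take a cycle with zero features whose length is at least three and is a multiple of both block lengths $j-i$. Repeat either block $h_{i+1},\dots,h_j$ around it. Each resulting state satisfies $\|H-f(H)\|\le\Lambda\delta$, so it is a constant $\Lambda\delta$-trajectory. For small $\delta$, both states therefore lie within $C\Lambda\delta$ of the cycle's equilibrium. Their scores differ by at least $2\mu$, which is impossible as $\delta\to0$. ∎

### B.2 Proof of Proposition 3.2

In case 1, choose $T$ with $\varepsilon_T\le\eta$. The sequence $H^0,\dots,H^T,H^T,\dots$ is an $\eta$-trajectory whose gates vanish after time $T$. Hence $y_v=\operatorname{sign}s(Z_v^T)$.

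In case 2, let $R$ bound the states along the trajectories. For $t\ge T$,
$$\|Z^t-Z^T\|\le2R\kappa\sum_{j\ge T}\varepsilon_j^2 .$$
For large $T$ this changes the score by less than the margin, so again $y_v=\operatorname{sign}s(Z_v^T)$. In both cases $T$ is independent of the graph, and $Z_v^T$ depends only on the radius-$T$ neighborhood of $v$. ∎

## C APERIODICITY AND EXTINCTION

### C.1 Proof of Lemma 4.2

Congruences are modulo five. Say that $w$ has *phase* $\varphi$ on an interval if $w(s)\equiv s-\varphi$ there whenever $s\not\equiv\varphi$. On three consecutive integers the phase is unique, because one of them avoids any two candidate phases.

Take a counterexample with least common period $P$. By (a), each sequence has a phase on every window of length four. Adjacent windows share three positions, so each sequence has a unique global phase. Consequently $5\mid P$. Conditions (a) and (b) are unchanged by shifting either sequence, so assume both phases are $0$.

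Put $\alpha'(j)=\alpha(5j)$ and $\beta'(j)=\beta(5j)$. These have period $P/5$, so it suffices to show that they satisfy (a) and (b). Condition (b) holds because
$$D(\alpha^{+5i},\beta)=D(\alpha'^{+i},\beta').$$
Likewise $D(\xi^{+5i},\xi)=D(\xi^{+i},\xi)$, since $\xi(5j)=\xi(j)$. So every word of $W_2$ occurs in some $D(\xi^{+c},\xi)$ with $c\not\equiv0$.

For (a), we make two observations about sequences $a,b$ of phase $0$ and a shift $c\not\equiv0$.

First, a length-21 factor of $D(a^{+c},b)$ determines $c$ modulo five. The factor spans $5j+r$ positions with $j\ge4$ and $0\le r\le4$. Every position with $s\not\equiv0,-c$ contributes a pair whose difference is $c$. There are at least $3j$ such pairs and at most $2j+2$ others, so $c$ is the strict majority difference.

Second, if $c\equiv2$, the positions $s\equiv0,1,2,3,4$ contribute the block
$$[(2,b')]\ \ (3,1)\ \ (4,2)\ \ [(a',3)]\ \ (1,4).$$
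From block to block, $a'$ and $b'$ run through consecutive values of $a(5j)$ and $b(5j)$. A bracketed pair is absent exactly when its entries are equal, and it never equals an unbracketed pair. Hence a letter $(1,4)$ followed by four blocks determines four consecutive values of both $a'$ and $b'$. Such a factor has length at most 21.

Take any such factor of $D(\alpha^{+2},\beta)$ and extend it to length 21. By (b) it occurs in some $D(\xi^{+c},\xi)$ with $c\not\equiv0$. The first observation gives $c\equiv2$. By the second, the four values of $\alpha'$ that it encodes are consecutive values of $\xi(5j)=\xi(j)$, and so are those of $\beta'$. Every window of $\alpha'$ and $\beta'$ arises in this way, which proves (a). ∎

### C.2 Proof of Proposition 4.3

A *life* is a node together with a maximal time interval $[b,e]$ on which it is live, possibly with $e=\infty$. Call it *initial* if $b\le1$. No node is starting after time $0$, so every other life begins with an invitation.

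**There are finitely many lives.** Each non-initial life $[b,e]$ was invited by a life that lasts until at least $e-1$. To see this, note that if $e=b$ any inviter will do. If $b<e<\infty$, take a parent at time $e-1$. By (R2) it was not newborn during $[b,e-1]$. It was therefore live at time $b-1$, and it displayed the invitation by (R1). If $e=\infty$, the same argument shows that at every time one of the finitely many inviting lives continues, so one of them never ends.

Choose such an inviter $[b',e']$ as the *predecessor*. Then $e\le e'+1$. If the predecessor is not initial, also $b\ge b'+2$, since newborns do not invite.

A life issues boundedly many invitations. The predecessor relation is thus a finitely branching forest with finitely many roots. If it were infinite, it would have an infinite branch. A finite graph has only finitely many unending lives, so the branch would contain a non-initial life of finite duration. From there on, durations would decrease by at least one per generation, which is impossible.

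**No life is unending.** After some time there are no births or deaths, and all lists are constant. Suppose that some node is still live.

Assume first that there is a cycle $w_0,\dots,w_{m-1}$ in which each node is a parent of the next. By (R3), at all large times,
$$\alpha_{w_{i+1}}(t+1)=\alpha_{w_i}(t),\qquad\beta_{w_{i+1}}(t+2)=\beta_{w_i}(t).$$
The streams of $w_0$ therefore eventually agree with periodic sequences $\alpha,\beta$ of periods $m$ and $2m$. Node $w_i$ reads $(\alpha^{+i}(s),\beta(s))$, where $s=t-2i$. These are all the shifts of $\alpha$. Every factor of the resulting periodic words recurs, and so appears in a buffer. Since no node dies, $\alpha$ and $\beta$ contradict Lemma 4.2.

So the parent relation is acyclic, and by (R2) some live node is a root. We claim that a node receiving infinitely many pulses from above sends infinitely many upward. Its digit wraps infinitely often. Each listed color has a child, which by induction along the acyclic relation returns infinitely many pulses if it is sent infinitely many. Passing through the list proves the claim. The root therefore dies by (R4), a contradiction.

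Once no node is live, there are no births, and all beacons vanish within five steps. ∎

## D PROOF OF PROPOSITION 4.4

Let $A$ be the given automaton, with state set $Q$. Components evolve independently, so assume the graph is connected. We first analyze the run with the buffer test of (R3) and the root's death in (R4) disabled. Section D.5 shows that neither would ever apply.

### D.1 Patterns

The *control state* of a live node consists of its frame, the time modulo five, and its cells of the line described in D.2. The rest of the payload is *data*. Data affect control only through deaths and through the growth step of D.4.

A *pattern* is a rooted ordered tree labeled by control states whose parent colors and child lists agree with the tree. A configuration is *organized at size $k$* if each live node has a *type* $(T,i)$, with $T$ a $k$-node pattern and $i\in T$, such that:

- **(O1)** the node has the control state of $i$;
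- **(O2)** for each neighbor $j$ of $i$ in $T$, it has a neighbor of type $(T,j)$;
- **(O3)** live nodes of equal color at distance at most two have equal types.

By (O2) and (O3), all neighbors of a type-$(T,i)$ node that have the color of $j$ are of type $(T,j)$. We call them its *linked* neighbors. The node can therefore update its control state exactly as $i$ would in the isolated tree $T$. This preserves organization, and neither (R2) nor the agreement test in (R3) kills a node.

At time $1$ all nodes are identical roots in their control states, so the configuration is organized at size $1$.

### D.2 The line

The depth-first tour of a $k$-node pattern makes $2k-1$ visits. Place one *cell* at each visit. A node hosts at most $\Delta+1$ cells, and consecutive cells lie on linked nodes. The pattern can thus run any one-dimensional cellular automaton on this *line*. The line takes one step at each time divisible by five.

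When a leaf is appended to a node's list, the tour gains two positions after that node's last visit. In the next two time steps, all later cell contents move two places toward the start. From the line's point of view, two blank cells have been added at its far end. The line reads no data, and we will add leaves to all patterns simultaneously. Hence **all lines have the same contents at every line step**.

The line has two tracks.

**Controller.** We use the firing squad theorem (Waksman, 1966): a fixed cellular automaton, started at one end of a quiescent line of $m$ cells, makes all cells enter a firing state for the first time simultaneously, after $O(m)$ steps.

The controller simulates a Turing machine in space $O(k)$. The machine writes one instruction from a finite set into each cell, triggers the firing squad, and repeats. At each firing, every live node executes the instructions in its cells, reading its neighbors' states. All live nodes in the graph thus follow one synchronous schedule that depends only on $k$. The schedule can single out cells by position and can count to $|Q|^k$.

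**Generator.** The second track holds registers $0,1,2,\dots$, with $J$ registers per cell. Register $j$ stores a residue $r_j$ modulo five and a letter $\lambda_j$, both $1$ when blank. Register $0$ is triggered at every line step. A triggered register increments $r_j$. If now $r_j\ne0$, it sets $\lambda_j=r_j$. Otherwise it copies $\lambda_{j+1}$, and triggers register $j+1$ at the next line step.

After $N$ triggers a register holds $\xi(N+1)$. This is clear if $5\nmid N+1$. If $N+1=5a$, the next register has had exactly $a-1$ triggers, so by induction it holds $\xi(a)=\xi(5a)$. Each register wraps at most once per four triggers. Hence register $j$ is unused before line step $4^j$.

A root emits $t\bmod5$ when $5\nmid t$. At time $t=5j$ it emits the letter that register $0$ held after $j-1$ line steps. Provided the line has enough registers, every root emits $\xi(t)$ at time $t$.

### D.3 Votes

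A *cluster* is a connected component of the live nodes under the relation of being at graph distance at most four. When a set of nodes has been signaling for six steps, the beacon is positive exactly within distance four of that set.

Suppose each node hosting cell $p$ holds a bit. A *vote* on these bits has three steps.

1. Nodes hosting cell $p$ become visited, and are *marked* if their bit is $1$. The following is repeated $k$ times: each unvisited node with a visited linked neighbor becomes visited, and is marked if one of those neighbors is marked.
2. Marked nodes signal for at least six steps. Every unmarked live node within distance four of a marked node then dies.
3. Signals stop, and the nodes wait at least $k+6$ steps.

**Lemma D.1 (Votes).** *After a vote the configuration is organized, every cluster has retained a node, and survivors in a common cluster have equal marks. If all bits are $0$, no node signals or dies.*

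*Proof.* The deaths in step 2 may violate (O2). A node missing a link dies by (R2), and all other nodes update as in their patterns. Conditions (O1) and (O3) persist.

Suppose $v$ dies $r\ge1$ steps after the deaths of step 2. Then it lost its last neighbor $w$ of some type one step earlier. If $w$ also died for lack of a type, that type was not the type of $v$, which was then live and adjacent to $w$. Tracing back gives a non-backtracking walk with $r$ edges in the tree $T$. Thus $r<k$, and (O2) holds again after the wait.

In step 1, marks travel away from the node of $T$ that hosts cell $p$. A marked node not hosting that cell has a marked linked neighbor in its direction. All linked neighbors of a marked node in the other directions are marked. The marked nodes therefore satisfy (O2) among themselves, and all survive. A cluster with no marked node loses nobody. Finally, step 2 leaves no marked and unmarked survivors within distance four of each other. ∎

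Deaths can split clusters but cannot join them. After any series of votes, the nodes of a cluster have therefore had equal marks in every vote. In particular, its nodes hosting cell $p$ agree on every bit voted on at $p$.

### D.4 Rounds

Round $k$ starts in a nonempty configuration organized at size $k$. It has four stages.

1. **Simulate.** Live nodes reset a copy of $A$ to its initial state and run it for $|Q|^k$ steps, ignoring idle neighbors. Each stores the resulting readout.

2. **Compare.** At one instant, all nodes copy their frames into data. For every position $p$, vote on each bit of the copied frame and of the feature. Then, for all positions $p,p'$, labels $\ell$ and $0\le r\le\Delta$, vote at $p$ on whether the node has exactly $r$ live neighbors that have edge label $\ell$ and host cell $p'$.

3. **Choose.** Each live node records whether it has an idle neighbor. Using the beacon once per color, it also records the colors of live nodes within distance four. For $p=1,\dots,2k-1$, vote at $p$ on the idle-neighbor bit. A node is *successful* if it is marked in one of these votes. It is *chosen* if it hosts cell $p$ for the first vote $p$ in which it is marked. Then, for all $p$ and colors $c$, vote at $p$ on whether the node is chosen and recorded $c$.

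4. **Grow.** A flag is passed to all cells after the last visit of the chosen node. Then, on one instruction, unsuccessful nodes die, and each chosen node invites the least color it did not record. The palette is larger than a ball of radius four, so this color exists.

If the last instruction fires at time $t$, invitations appear at $t+1$ and newborns at $t+2$. The flagged cells have moved by $t+4$, before the next line step.

**Organization is preserved.** Consider a cluster just before growth. By (O2), it contains nodes of every index of each pattern occurring in it. The frames along a tour determine the pattern. Stage 2 therefore ensures that the cluster has a single pattern $T$.

By stage 3, either the whole cluster is unsuccessful or its chosen nodes are exactly those of one type $(T,i)$. In the latter case each chosen node has an idle neighbor, and all invite the same color $c$.

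Let $z$ be an idle neighbor of a chosen node. All live neighbors of $z$ lie in that node's cluster. By (O3), those with the color of $i$ have type $(T,i)$ and invite $c$. No other neighbor invites. So $z$ is born.

Give the cluster and its newborns the pattern obtained from $T$ by appending a leaf of color $c$ at $i$. Conditions (O1) and (O2) hold. For (O3), consider two live nodes at distance at most two.

- If both are old, they lie in one cluster, so equal types remain equal.
- If exactly one is newborn, the other is within distance three of its inviter. The old node's color was therefore recorded, and the two colors differ.
- If both are newborn, their inviters are within distance four, so the newborns have equal types.

The survivors, if any, are thus organized at size $k+1$.

**The last round is correct.** Size $k$ requires $k$ distinct nodes, so there is a last round $k\le|V|$.

Suppose some node were idle at the start of its stage 3. Live nodes remain by Lemma D.1, so by connectivity some live node records an idle neighbor. The first vote with a bit equal to $1$ produces a successful cluster. By Lemma D.1, part of that cluster survives all later votes and grows. This contradicts the choice of $k$.

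Hence every node was live throughout stages 1 and 2, and the graph was a single cluster with a single pattern. By stage 2, nodes of equal type have equal features and equal numbers of neighbors of each type and edge label. By induction on time, the state of $A$ depends only on the type. The run of $A$ therefore visits at most $|Q|^k$ configurations, and its configuration at time $|Q|^k$ recurs forever. Since $A$ solves the task, the readouts stored in stage 1 are correct.

All bits in the votes of stage 3 are $0$, so nobody dies there and the beacons return to $0$. In stage 4 all nodes enter $o$ together.

### D.5 The disabled tests never apply

Only the number of frame bits in stage 2 makes the length of the schedule depend on $B$. Round $k$ therefore lasts at most $M^k\log_2B$ steps, for a constant $M$ independent of $B$ and $J$. Choose $B$ so that
$$\sum_{k\ge1}(M/B)^k\log_2B<1.\tag{2}$$
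Then choose $J$ so that $4^{Jk}$ exceeds the time at which round $k$ ends, for every $k$. The generator never needs a missing register, and appended blank registers are in the correct state.

**Streams.** A node at depth $i$ is born no earlier than time $2i+1$. By (R3), its letters at time $t$ are $\xi(t-i)$ and $\xi(t-2i)$. Its full buffers lie in $W_1$ and $W_2$ by the definition of these sets. At a root the two letters never differ.

**Timer.** In a pattern, pulses follow the tour and meet each digit once. Give a pulse weight $B^{-r}$, where $r$ digits lie ahead of it. Give a digit of value $d$ weight $dB^{-r}$, where $r$ counts it and all later digits.

Moving a pulse and wrapping a digit preserve total weight. Appending a leaf with digit $0$ increases no weight. In round $k$, the root adds weight $B^{-k}$ per step. By (2), the total stays below $1$ throughout the history of every pattern. A pulse sent upward by the root would have weight $1$, so none is sent. ∎

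## E PROOF OF THEOREM 4.1

### E.1 Realizing an automaton

Take an automaton with a distinguished state $o$ and $d$ other states. Let $e_o=0$, and code the other states by the unit vectors $e_q\in\mathbb R^d$. At the end we translate coordinates so that the initial state has code $0$. Set $\eta_0=1/(16d)$ and
$$\psi_q(h)=\operatorname{clip}_{[0,1]}\big(2-8\|h-e_q\|\big).$$
At most one $\psi_q(h)$ is positive. *Decode* $h$ as that state, or as $o$ if there is none.

Let $m(h)$ be the probability vector with entries $\psi_q(h)$ and one extra *deficit* entry $1-\sum_q\psi_q(h)$. With features and labels coded as one-hot vectors, put
$$z_v=\Big(x_v,\ m(h_v),\ \sum_{u\sim v}\ell_{vu}\otimes m(h_u)\Big).$$
Each local configuration $c$ of the automaton gives a distinct integer vector $z_c$ with zero deficit. Let $q(c)$ be its next state, and define
$$f(H)_v=\sum_{c:\,q(c)\ne o}\operatorname{ReLU}\big(1-4\|z_v-z_c\|_1\big)\,e_{q(c)}.\tag{3}$$
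This is a bounded ReLU network of the stated form. It has two properties.

**Exact simulation.** If all states are within $\eta_0$ of codewords, then $z_v=z_c$ for the decoded local configuration $c$, and $f(H)_v=e_{q(c)}$. Every $\eta_0$-trajectory from the initial codeword thus stays within $\eta_0$ of the coded run.

**Ambiguity causes only erasures.** Suppose the term $c$ in (3) is positive at an arbitrary real state. Then the total deficit in $z_v$ is below $1/4$. So each of $v$ and its neighbors has a positive $\psi_q$, and the decoded configuration $c'$ satisfies $\|z_v-z_{c'}\|_1<1/2$. Hence $\|z_c-z_{c'}\|_1<1$, and $c=c'$.

It follows that always $f(H)_v=\theta e_{q(c')}$ for some $\theta\in[0,1]$. After noise is added, this decodes as $q(c')$ or as $o$. The decoding of any $\eta_0$-trajectory is therefore a run with erasures.

### E.2 The implication (2)⇒(3)

Apply E.1 to the automaton of Proposition 4.4. Add a payload bit that flips at every step, so that a live state never repeats immediately.

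**Stability.** By Proposition 4.3, every $\eta$-trajectory with $\eta\le\eta_0$ eventually decodes as $o$ everywhere. From then on (3) equals $e_o$, and the trajectory stays within $\eta$ of $H^\star=(e_o)_{v\in V}$. This is stability with $C=1$. For $\eta=0$ it is convergence in finitely many steps.

**Selection.** Let $g$ and $s$ be the affine functions that vanish on non-live codewords and equal, on live codewords, $1$ and the stored readout respectively. Noise changes either by at most $1/16$. Thus $|s(Z_v^t)|\le17/16$ at all times.

In the hard gate take $\mathrm{MLP}(h',h)=2g(h')-1/2$. The second factor in (1) is then $1$ when $h'$ codes a live state, and $0$ otherwise. Put $\delta=1/20$. Distinct noisy codewords are at distance at least $7/8$, so we can choose $\tau$ to make the first factor at least $1-\delta$ whenever the state changes.

At a node's last live step, the gate is at least $1-2\delta$. Hence
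$$y_vs(Z_v)\ge(1-2\delta)\tfrac{15}{16}-2\delta\,\tfrac{17}{16}=\tfrac{15}{16}-4\delta .$$
All later gates are $0$, so the margin is at least $1/2$.

For the logistic gate, take a large multiple of $g(h')-1/2$ as the logit. The second factor is then within $\delta$ of its hard value, and the displayed bound still holds. The step into $o$ costs at most $3\delta$. Without noise, the first factor vanishes afterward. The margin is at least $15/16-7\delta>1/2$.

**An open set of weights.** Clip the output to $[-2,2]^d$, which does not change $f$. For any weights, trajectories lie in this cube after one step. Since degree is bounded, all sufficiently close weights change the update by at most $\eta_0$ on the cube, uniformly over graphs. Their trajectories are thus $\eta_0$-trajectories of $f$ from time $1$ on, and from time $0$ if $H^0=0$. They give correct selected labels from $0$, and from any state they enter the $\eta_0$-ball around $H^\star$.

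On that ball every outer ReLU in (3) has input at most $-3$. These units remain inactive for nearby weights. The perturbed update is therefore constant on the ball, with its value in the ball. That value is its unique equilibrium and is reached in finitely many steps.

### E.3 The other implications

**(2)⇒(1).** Add an unused state $o$, apply E.1, and read out the decoded state.

**(1)⇒(2).** Rounding every update to a grid of mesh $\eta$ gives an $\eta$-trajectory with finitely many node states.

**(3)⇒(2).** Round $H$ in the same way. The gate then takes finitely many values; let $a_0>0$ bound the positive ones from below. Update $Z$ only when the gate is positive, and round it to mesh $\delta'$. The error obeys $\epsilon\mapsto(1-a_0)\epsilon+\delta'$ at such steps, so it stays at most $\delta'/a_0$. For small $\delta'$, the margin preserves the sign of the score. The rounded pair $(H,Z)$ is an automaton that solves the task. ∎

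## F PROOFS OF THE COROLLARIES

### F.1 Proof of Corollary 5.1

Use $B=4$ and the following program. All initial roots except the first node die at time $2$. Node $i$ is born at time $2i-1$ with color $(i-1)\bmod3$. It stores the XOR of its own bit and its parent's stored bit; node $1$ stores its own bit. In the next step it invites the next color or, if it has no successor, dies.

Place generator register $j$ at node $j+1$, and trigger register $0$ at every time step. The root then emits $\xi(t)$. For $j\ge1$, register $j$ is not read before time $4^j\ge2j+1$, so it exists when needed. Up to time $2L-1$, the timer weight of D.5 is at most $2\sum_{k\ge1}4^{-k}<1$. Thus no test kills a node before node $L$ is born.

At that time all nodes store the correct parity, and there are no further invitations. Node $L$ is idle at time $2L$. By (R2), all nodes are in $o$ by time $3L-1$. Appendix E.2 now applies. ∎

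### F.2 Proof of Corollary 5.2

An automaton that solves a task on a length-$L$ chain is correct at time $|Q|^L$, and this run can be simulated in space $O(L)$. Conversely, the chain can serve as the tape of a linear-space Turing machine whose head starts at the first node. Apply Theorem 4.1. ∎

### F.3 Proof of Corollary 5.3

Let $A$ be correct from time $p(m)$ on, where $m$ is the number of color-refinement classes and $p$ is an increasing polynomial with integer coefficients. In stage 1, simulate $p(k)$ steps. In the last round the $k$ types form an equitable partition, so $m\le k$ and the stored readouts are correct. There are at most $|V|$ rounds, each of polynomial length.

For a regular path constraint, let each node store the set of states of a word automaton that are reached along paths from marked nodes. These sets only grow, and they are constant on color-refinement classes. They therefore stabilize in $O(m)$ steps. ∎
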